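# A short proof of strong convergence of an extragradient-like algorithm for inverse-strongly monotone mappings and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Qing and Shang on approximating a common solution of two inverse-strongly monotone variational inequalities and countably many nonexpansive fixed point problems in a Hilbert space. As in their proof, a common solution is assumed to exist, and the self-adjoint operator in the algorithm is strongly positive on the whole space and dominates the contraction term. The viscosity parameters tend to zero with divergent sum, the step sizes stay in a compact part of the admissible interval, and the weights lie in $(0,1)$. No bounded-variation condition is needed. The proof examines only the steps that fail to contract the error by a prescribed factor. It uses no preliminary bound on the orbit, no limit $W$-mapping, no lemma on real sequences and no division into cases.

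**MSC:** 47H05; 47H09; 47J25

**Keywords:** inverse-strongly monotone mapping; nonexpansive mapping; $W$-mapping; viscosity approximation; strong convergence

## 1 Introduction

Many feasibility problems ask for a point that is fixed by a family of nonexpansive mappings and also solves one or more variational inequalities. In infinite dimensions, averaging the mappings generally gives only weak convergence. Norm convergence can be obtained by adding a vanishing anchor term, as Halpern [1] did, or a vanishing contraction term, as Moudafi [2] did.

Qing and Shang [3] proved such a result for two inverse-strongly monotone mappings and infinitely many nonexpansive mappings. Their proof bounds the orbit, shows that consecutive iterates approach each other, estimates several residuals in turn, and ends with a lemma on recursive inequalities. Shorter arguments for related algorithms rest on Maingé's idea [4] of examining the indices at which the error increases; see [5–7] for general results in this direction. The simplest complete argument of this kind that we know for $W$-mappings is due to Sulaver [8]. It still bounds the orbit first, derives two further estimates for the error, and treats monotone and nonmonotone errors separately.

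In this paper, we compare each new error with a slightly *contracted* copy of the old one. At a step where the new error is the larger, a single inequality replaces all three estimates. This proves [3, Theorem 3.1] from textbook facts about Hilbert spaces and the contraction principle, and without its bounded-variation assumptions. Strong positivity is understood on the whole space, as it is in the proof in [3]. Remark 3.4 shows that positivity on the constraint set alone would not suffice.

## 2 Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space and $K$ a nonempty closed convex subset of $H$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Every bounded sequence in $K$ has a subsequence converging weakly to a point of $K$.

For a nonempty closed convex set $C$, the metric projection $P_C$ is characterized by

$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,y-z\rangle\le0\quad\forall y\in C. \tag{2.1}$$

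Adding two instances of this inequality gives

$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle. \tag{2.2}$$

A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $0<\alpha<1$. By (2.2), $P_C$ is nonexpansive. The fixed point set of a nonexpansive mapping $T:K\to K$ can be written as

$$F(T)=\{q\in K:\|Tx-q\|^2\le\|x-q\|^2\ \ \forall x\in K\},$$

where the inclusion $\supset$ follows by taking $x=q$. Each condition is affine in $q$, so $F(T)$ is closed and convex.

A mapping $B:K\to H$ is *$\mu$-inverse-strongly monotone*, where $\mu>0$, if

$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2\quad\forall x,y\in K.$$

We denote by $VI(K,B)$ the set of $q\in K$ such that $\langle Bq,y-q\rangle\ge0$ for all $y\in K$. By (2.1),

$$VI(K,B)=F\big(P_K(I-\lambda B)\big)\quad\forall\lambda>0. \tag{2.3}$$

A bounded self-adjoint linear operator $A$ on $H$ is *strongly positive with coefficient $\bar\gamma>0$* if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$. In that case $\bar\gamma\le\|A\|$ and

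$$\|I-tA\|\le1-t\bar\gamma,\qquad 0<t\le\|A\|^{-1}, \tag{2.4}$$

because $I-tA$ is self-adjoint and its quadratic form takes values in $[0,1-t\bar\gamma]$ on the unit sphere.

For such an $A$, a nonexpansive $T$ with a fixed point, an $\alpha$-contraction $f$ and $0<\gamma<\bar\gamma/\alpha$, Marino and Xu [9] studied the iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.$$

To approximate a point of $F(T)\cap VI(K,B)$, Iiduka and Takahashi [10] used

$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)TP_K(I-\lambda_nB)x_n.$$

Qing and Shang [3] combined these two schemes, added a second projected step, and replaced $T$ by the mappings $W_n$ of Shimoji and Takahashi [11]. Given nonexpansive mappings $T_k:K\to K$ and weights $\gamma_k\in(0,1)$, these are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.5}$$

By downward induction on $k$, each $U_{n,k}$ is a nonexpansive self-mapping of $K$ that fixes every common fixed point of the $T_i$.

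Recently, Sulaver [8] considered

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_nR_nx_n,$$

where $R_n$ is built from an equilibrium resolvent and two projected steps of fixed size, and the weights may depend on $n$. That scheme has neither the operator $A$ nor an outer projection. Its analysis avoids the limit of the $W_n$ by applying the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2 \tag{2.6}$$

at each level of (2.5). We use the same device: inequality (3.6) below occurs in the proof of [8, Theorem 3.1].

We need two known facts, and we prove both. The first says that a projected step is an averaged mapping; see [12] or [8, Lemma 2.2]. The second is Opial's demiclosedness argument [13], written for varying mappings.

**Lemma 2.1** *Let $B:K\to H$ be $\mu$-inverse-strongly monotone, let $0<\lambda<2\mu$, and put $Q=P_K(I-\lambda B)$. Then, for all $x,y\in K$,*

$$\|Qx-Qy\|^2+\Big(1-\frac{\lambda}{2\mu}\Big)\|(x-Qx)-(y-Qy)\|^2\le\|x-y\|^2.$$

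*In particular, $Q$ is nonexpansive.*

*Proof* Put $a=Qx-Qy$, $r=x-y-a$ and $b=Bx-By$. By (2.2), $\langle r-\lambda b,a\rangle\ge0$. Hence

$$\langle r,a\rangle\ge\lambda\langle b,x-y-r\rangle\ge\lambda\big(\mu\|b\|^2-\|b\|\|r\|\big)\ge-\frac{\lambda}{4\mu}\|r\|^2.$$

Insert this into $\|x-y\|^2=\|a\|^2+2\langle r,a\rangle+\|r\|^2$. □

**Lemma 2.2** *Let $R_n:K\to K$ be nonexpansive and let $a_n,q\in K$. If $a_n\rightharpoonup q$, $a_n-R_na_n\to0$ and $R_nq\to q'$, then $q'=q$.*

*Proof* The sequence $\{a_n\}$ is bounded, and the triangle inequality through $R_na_n$ and $R_nq$ gives $\|a_n-q'\|\le\|a_n-q\|+o(1)$. Expanding the squares and using $a_n\rightharpoonup q$, we obtain

$$\|q-q'\|^2=\lim_{n\to\infty}\big(\|a_n-q'\|^2-\|a_n-q\|^2\big)\le0.\qquad\square$$

## 3 Main results

**Theorem 3.1** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $B_i:K\to H$ be $\mu_i$-inverse-strongly monotone for $i=1,2$. Let $W_n$ be given by (2.5), with nonexpansive $T_k:K\to K$ and weights $\gamma_k\in(0,1)$, and suppose that*

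$$F=\bigcap_{k=1}^\infty F(T_k)\cap VI(K,B_1)\cap VI(K,B_2)\ne\emptyset.$$

*Let $f:K\to H$ be an $\alpha$-contraction, let $A$ be a bounded self-adjoint linear operator that is strongly positive on $H$ with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Define*

$$\begin{cases}x_1\in K,\\ y_n=P_K(x_n-\eta_nB_2x_n),\\ x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nP_K(I-\lambda_nB_1)y_n\big),\quad n\ge1,\end{cases} \tag{3.1}$$

*where*

(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

(b) *$\eta_n,\lambda_n\in[u,v]$, with $0<u\le v<2\min\{\mu_1,\mu_2\}$.*

*Then $\{x_n\}$ converges strongly to the unique point $x^*\in F$ satisfying $x^*=P_F(\gamma f+I-A)x^*$.*

*Proof* Put $c=(\bar\gamma-\gamma\alpha)/2>0$. By (2.3) and Lemma 2.1, $F$ is an intersection of fixed point sets of nonexpansive mappings, so it is closed and convex. By (2.1), for every $t>0$ the fixed points of $P_F(t\gamma f+I-tA)$ are exactly the points $x^*\in F$ such that

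$$\langle g,q-x^*\rangle\le0\quad\forall q\in F,\qquad\text{where } g=\gamma f(x^*)-Ax^*. \tag{3.2}$$

For small $t$, this mapping is a $(1-2ct)$-contraction of $F$ by (2.4). Hence $x^*$ exists and is unique.

Write $d_n=\|x_n-x^*\|$ and fix $\varepsilon>0$. We claim that

$$d_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)d_n\}\quad\text{for all large } n. \tag{3.3}$$

This implies the theorem. Indeed, iterating (3.3) from a large index $N$ gives

$$d_{n+1}\le\max\Big\{\varepsilon,\ d_N\prod_{j=N}^n(1-c\alpha_j)\Big\},$$

where the product tends to zero by (a) and $\varepsilon$ is arbitrary.

Suppose that the inequality in (3.3) fails on an infinite set $J$ of indices. We may assume that $\alpha_n\|A\|\le1/2$ on $J$. *From now on, $n\in J$, and all limits are taken along $J$.* Put

$$z_n=P_K(I-\lambda_nB_1)y_n,\qquad w_n=W_nz_n,\qquad s_n=\|w_n-x^*\|.$$

The three mappings leading from $x_n$ to $w_n$ are nonexpansive and fix $x^*$, so $s_n\le d_n$. By (2.2) and (2.4),

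$$\begin{aligned}d_{n+1}^2&\le\big\langle\alpha_n\gamma(f(x_n)-f(x^*))+(I-\alpha_nA)(w_n-x^*)+\alpha_ng,\ x_{n+1}-x^*\big\rangle\\&\le\big(\alpha_n\gamma\alpha d_n+(1-\alpha_n\bar\gamma)s_n\big)d_{n+1}+\alpha_n\langle g,x_{n+1}-x^*\rangle.\end{aligned}$$

Divide by $d_{n+1}>\varepsilon$ and then use $d_{n+1}>(1-c\alpha_n)d_n$ on the left. Since $\bar\gamma-\gamma\alpha=2c$, we get the key inequality

$$c\,d_n+\frac{1-\alpha_n\bar\gamma}{\alpha_n}\,(d_n-s_n)\le\frac{\langle g,x_{n+1}-x^*\rangle}{d_{n+1}}\le\|g\|. \tag{3.4}$$

Both terms on the left are nonnegative, so $d_n\le\|g\|/c$ and $d_n-s_n\le2\alpha_n\|g\|$. Thus $x_n$ and $w_n$ are bounded along $J$, and $d_n^2-s_n^2\to0$.

Next we show that the points computed during step $n$ approach one another. Put

$$z_{n,k}=U_{n,k}z_n,\qquad D_{n,k}=\|z_n-x^*\|^2-\|z_{n,k}-x^*\|^2\ge0,$$

and let $\theta=1-v/(2\min\{\mu_1,\mu_2\})>0$. Two applications of Lemma 2.1, with $y=x^*$, give

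$$d_n^2-s_n^2\ge\theta\|x_n-y_n\|^2+\theta\|y_n-z_n\|^2+D_{n,1}. \tag{3.5}$$

From (2.5), (2.6) and $\|T_kz_{n,k+1}-x^*\|\le\|z_{n,k+1}-x^*\|$, we have

$$D_{n,k}\ge\gamma_kD_{n,k+1}+\gamma_k(1-\gamma_k)\|T_kz_{n,k+1}-z_n\|^2,\qquad k\le n. \tag{3.6}$$

Each term on the right of (3.5) tends to zero. By induction on $k$, so does each term of (3.6), for every fixed $k$. Moreover,

$$z_{n,k}-z_n=\gamma_k(T_kz_{n,k+1}-z_n),\qquad \|x_{n+1}-w_n\|\le\alpha_n\|\gamma f(x_n)-Aw_n\|\to0,$$

and $w_n=z_{n,1}$. Therefore, for every fixed $k$,

$$y_n,\quad z_n,\quad z_{n,k},\quad T_kz_{n,k+1},\quad x_{n+1}\qquad\text{all lie within } o(1) \text{ of } x_n. \tag{3.7}$$

Pass to an infinite subset of $J$ along which $x_n\rightharpoonup q\in K$, $\eta_n\to\eta>0$ and $\lambda_n\to\lambda>0$. By (3.7), Lemma 2.2 applies when $(R_n,a_n)$ is any of

$$\big(P_K(I-\eta_nB_2),\,x_n\big),\qquad\big(P_K(I-\lambda_nB_1),\,y_n\big),\qquad\big(T_k,\,z_{n,k+1}\big).$$

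It shows that $q$ is fixed by $P_K(I-\eta B_2)$, by $P_K(I-\lambda B_1)$ and by every $T_k$. Hence $q\in F$ by (2.3).

Finally, (3.4) gives $c\,d_nd_{n+1}\le\langle g,x_{n+1}-x^*\rangle$. Here $d_{n+1}>\varepsilon$, while $d_n-d_{n+1}\to0$ and $x_{n+1}\rightharpoonup q$ by (3.7). Passing to the limit and using (3.2), we find

$$0<c\,\varepsilon^2\le\langle g,q-x^*\rangle\le0.$$

This contradiction proves (3.3). □

Taking $B_2=0$, $\mu_2=\mu_1$ and $\eta_n=\lambda_n$ gives the result for one variational inequality.

**Corollary 3.2** *Let $K$, $B_1$, $T_k$, $W_n$, $f$, $A$, $\gamma$ and $\{\alpha_n\}$ be as in Theorem 3.1. Suppose that $F=\bigcap_kF(T_k)\cap VI(K,B_1)\ne\emptyset$ and $\lambda_n\in[u,v]\subset(0,2\mu_1)$. Then, for every $x_1\in K$, the sequence*

$$x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nP_K(I-\lambda_nB_1)x_n\big)$$

*converges strongly to the unique solution of $x^*=P_F(\gamma f+I-A)x^*$.*

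**Remark 3.3** Theorem 3.1 contains [3, Theorem 3.1], which also assumes that $f(K)\subset K$, that $\sup_k\gamma_k<1$, and that $\{\eta_n\}$ and $\{\lambda_n\}$ have bounded variation. The corresponding condition on $\{\alpha_n\}$ is printed there as $\sum|\alpha_{n+1}-\alpha_n|\le\infty$, while the proof uses finiteness. Both readings are covered here. For related schemes, it is already known that bounded variation [6, 8] and the uniform bound on the weights [8] can be dropped.

Our contribution is the reduction to (3.3) and (3.4). Selecting the steps that fail to decrease the error is Maingé's idea [4], and a fixed error level is used in a similar way in [14, Lemma 3.1]. The gain comes from the factor $1-c\alpha_n$, which uses half of the available contraction. That half drives the error down on the steps outside $J$. The other half remains in (3.4) as the term $c\,d_n$, which bounds the iterates on $J$ and produces the contradiction. The table compares the three proofs.

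| Task | Qing and Shang [3] | Sulaver [8, Theorem 4.3] | Present proof |
|---|---|---|---|
| Boundedness | Induction over the orbit | Induction over the orbit | Read from (3.4), on $J$ only |
| Vanishing descent | Recursion for $\Vert x_{n+1}-x_n\Vert$ | A second error estimate | Read from (3.4) |
| Selection of $x^*$ | Recursion for the squared error | Recursion for the squared error | Read from (3.4) |
| Weak limits lie in $F$ | Maximal monotonicity and three lemmas on the limit $W$-mapping | Descent inequalities, transfer of residuals to $x_n$, demiclosedness | The same descent inequalities, then Lemma 2.2 where each mapping is evaluated |
| Conclusion | Lemma on recursive inequalities | Two cases: a perturbed recursion and a last-increase argument | Iteration of (3.3) |

The residual estimates in [8] also yield convergence rates under error bounds, which we do not consider.

**Remark 3.4** In [3], the operator is written as $A:K\to K$, and the positivity inequality is displayed for $x\in K$. The proof there uses (2.4) for an operator that is strongly positive on $H$, and we have adopted that meaning. We do not need $A(K)\subset K$.

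With positivity only at the points of $K$, the statement would be false. In the real Hilbert space $\mathbb R\times\mathbb C$, take

$$K=\{(1,\zeta):|\zeta|\le1\},\qquad A(t,\zeta)=(t,0),\qquad f(1,\zeta)=(1,i\zeta/2),$$

with $T_k=I$, $B_1=B_2=0$, $\alpha=\gamma=\bar\gamma=1/2$ and $\alpha_n=1/(n+1)$. Then $A(K)\subset K$ and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $K$. Starting from $(1,1)$, step $n$ of (3.1) rotates the second coordinate along the unit circle through the angle $\arctan(\alpha_n/4)$. These angles tend to zero and have infinite sum, so the iterates do not converge.

We close with the application to strict pseudocontractions considered in [3]. A mapping $S:K\to K$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in K.$$

**Corollary 3.5** *Let $K$, $T_k$, $W_n$, $f$, $A$, $\gamma$ and $\{\alpha_n\}$ be as in Theorem 3.1, and let $S_i:K\to K$ be a $\kappa_i$-strict pseudocontraction for $i=1,2$. Suppose that $F=\bigcap_kF(T_k)\cap F(S_1)\cap F(S_2)\ne\emptyset$ and $\eta_n,\lambda_n\in[u,v]\subset(0,1-\max\{\kappa_1,\kappa_2\})$. Then the sequence defined by*

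$$\begin{cases}x_1\in K,\\ y_n=(1-\eta_n)x_n+\eta_nS_2x_n,\\ x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_n((1-\lambda_n)y_n+\lambda_nS_1y_n)\big),\quad n\ge1,\end{cases}$$

*converges strongly to the unique solution of $x^*=P_F(\gamma f+I-A)x^*$.*

*Proof* Put $B_i=I-S_i$. Expanding $\|S_ix-S_iy\|^2$ in the defining inequality shows that $B_i$ is $\frac{1-\kappa_i}{2}$-inverse-strongly monotone. For $0<t<1$, convexity of $K$ gives $P_K(I-tB_i)=(1-t)I+tS_i$. Thus the iteration is (3.1), and $VI(K,B_i)=F(S_i)$ by (2.3). Theorem 3.1 applies. □
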